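\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Anonymous classes of choice functions\\ that guarantee stable contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find all anonymous classes of consistent choice functions on finite sets that guarantee a stable system of contracts, when sets of contracts may block. In two-sided markets, apart from two trivial cases, either all the functions are substitutable or all are complementary. The classes are not assumed to contain unit-demand agents, or to be closed under any operation. The classification extends to any number of sides and to multilateral contracts. For multilateral markets built from a fixed finite list of consistent choice functions and their restrictions, not all complementary, we show that existence is either NP-complete or $\Sigma_2^p$-complete to decide, and we give the exact boundary.
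\end{abstract}

Two properties of choice functions are known to produce stable contracts. One is substitutability, in two-sided markets \cite{GS,Roth,Fl}. The other is complementarity, which by a theorem of Rostek and Yoder \cite{RY} works in arbitrary networks. Danilov \cite{D} studies the two as antipodes, and recalls that the first was long believed to be necessary. Since that belief was wrong, one should ask whether a third property has been overlooked as well.

The known converse results do not settle this. They are maximal domain theorems \cite{HKoj,HK12,HK17}: around one agent who violates substitutability they place specially designed substitutable agents, so that stability fails. Such an argument says nothing about a class that lacks these auxiliary agents, and the complementary class is one of those. Bando and Hirai \cite{BH} treat a different question, restricting the network and leaving the preferences free.

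We answer the question for \emph{anonymous} conditions, that is, conditions on an agent's choice function that do not depend on the names of its contracts. Take any class of consistent choice functions on finite sets for the firms, and any such class for the workers. Then all markets have stable systems only if both classes are substitutable, or both are complementary, or one side judges each contract in isolation, or everybody wants all his contracts (Corollary 1). Theorem 1 gives the answer for any number of sides and any rule about which sides may contract together. So the extra information used in other existence theorems, such as the distinction between purchases and sales in \cite{O} or the joint condition on all firms in \cite{H}, cannot be replaced by a new anonymous axiom.

The odd rings of Section 2 are a familiar obstruction. The main work, in Sections 3 and 4, is to assemble such a ring from copies of the given choice functions and nothing else. Section 6 determines how hard the existence problem is in multilateral markets. The last section shows that finiteness is essential.

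\section{Definitions and examples}

A \emph{choice function} (CF) on a set $X$ assigns to each $A\subseteq X$ a subset $f(A)\subseteq A$. We call the elements of $X$ \emph{slots}, and write $A+x$ for $A\cup\{x\}$. Except in Section 7, $X$ is finite. All CFs are \emph{consistent}:
$$
f(A)\subseteq B\subseteq A\quad\textrm{implies}\quad f(B)=f(A).
$$
Following \cite{D}, a set $A$ is \emph{open} if $f(A)=A$. Every set $f(A)$ is open. If $f(X)=\emptyset$, then $f$ is identically empty.\medskip

\textbf{Definition.} A CF $f$ on $X$ is
\begin{itemize}
\item \emph{substitutable} if $f(B)\cap A\subseteq f(A)$ whenever $A\subseteq B$;
\item \emph{complementary} if $f(A)\subseteq f(B)$ whenever $A\subseteq B$;
\item \emph{constant} if it is both, that is, if $f(A)=A\cap f(X)$ for all $A$;
\item \emph{insatiable} if $f(X)=X$.
\end{itemize}

A \emph{market} consists of finitely many agents $i$, with CFs $f_i$, and a finite set $C$ of contracts. A contract has one or more participants and occupies one slot of each. A slot is occupied by at most one contract; an unoccupied slot is \emph{vacant}. A contract with one participant is \emph{private}. The market is \emph{full} if there are no vacant slots, and \emph{simple} if any two agents share at most one contract. For a system $S\subseteq C$ of \emph{signed} contracts, $S(i)$ is the set of slots of $i$ occupied by $S$.\medskip

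\textbf{Definition.} A system $S$ is \emph{acceptable} if every $S(i)$ is open. Given $S$, agent $i$ \emph{accepts} a set $Z\subseteq C\setminus S$ if
$$
Z(i)\subseteq f_i(S(i)\cup Z(i)).
$$
A nonempty $Z$ accepted by all agents is a \emph{block}. An acceptable system without blocks is \emph{stable}.\medskip

This is the notion used in \cite{HK12,RY}. Our counterexamples also work for a weaker one, modelled on the weak setwise stability of \cite{KW}. The \emph{members} of a block $Z$ are the agents with $Z(i)\ne\emptyset$. A block is \emph{coordinated} if no contract of $S$ is kept by one member and dropped by another in their choices from $S\cup Z$. An acceptable system without coordinated blocks is \emph{weakly stable}.\medskip

\textbf{Lemma 1.} 1) \emph{If $S\subseteq A$ and $Z=f(A)\setminus S$, then $f(S\cup Z)=f(A)$.}

2) \emph{Let $S$ be a weakly stable system, and let $P$ be the set of slots of $i$ occupied by private contracts. Then $f_i(S(i)\cup P)=S(i)$.}\medskip

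Proof. The first assertion holds because $f(A)\subseteq S\cup Z\subseteq A$. Apply it to $A=S(i)\cup P$. A nonempty $Z$ would give a block with a single member, which is coordinated. So $Z=\emptyset$ and $f_i(A)=f_i(S(i))=S(i)$. $\Box$\medskip

Here are four kinds of markets with stable systems. The first two are the known theorems, and we recall their proofs.\medskip

\textbf{Example 1} \cite{Roth,Fl}. The agents are firms and workers, all substitutable, and each contract has at most one firm and at most one worker. Let $F(A)$ consist of the contracts in $A$ that no firm rejects from $A$. Define $W(A)$ similarly for the workers. The maps $A\mapsto A\setminus F(A)$ and $B\mapsto B\setminus W(B)$ are monotone, so Tarski's theorem gives sets with
$$
B=C\setminus(A\setminus F(A)),\qquad A=C\setminus(B\setminus W(B)).
$$
Then $A\cup B=C$, and $S=A\cap B=F(A)=W(B)$ is acceptable. Suppose $z$ belongs to a block, and say $z\in A$. Substitutability gives $z\in F(S+z)$, whereas consistency gives $F(S+z)=S$. So $S$ is stable.\medskip

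\textbf{Example 2} \cite{RY}. All agents are complementary. Unions of open sets are then open, so there is a greatest acceptable system $S$. If $Z$ were a block, $S\cup Z$ would be acceptable. So $S$ is stable.\medskip

\textbf{Example 3.} All contracts are private. Each agent signs his choice from all his contracts.\medskip

\textbf{Example 4.} The market is full and all agents are insatiable. Then $C$ itself is stable.

\section{Odd rings}

Let $g$ be a CF that is not complementary. Enlarging a menu one element at a time, we find a set $D$ and distinct slots $p,q\notin D$ with
$$
p\in g(D+p),\qquad p\notin g(D+p+q).
$$
We call $(D,p,q)$ a \emph{displacement}. By consistency, $q\in g(D+p+q)=g(D+q)$.

Similarly, a CF $f$ that is not substitutable has a \emph{support} $(E,x,y)$:
$$
x\notin f(E+x),\qquad x\in f(E+x+y).
$$
By consistency, also $y\in f(E+x+y)$.\medskip

\textbf{Definition.} Let $n\ge3$ be odd. A \emph{ring} is the following market. For each $t\in\mathbb Z/n$ there is an agent $w_t$ with a displacement $(D_t,p_t,q_t)$ and with private contracts on $D_t$. The agents $w_t$ and $w_{t+1}$ are linked in one of two ways.
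\begin{itemize}
\item A \emph{direct} link is one contract $a_t=b_t$, occupying $p_t$ and $q_{t+1}$.
\item An \emph{indirect} link is an agent $v_t$ with a support $(E,x,y)$ and private contracts on $E$, a contract $a_t$ on $p_t$ and $y$, and a contract $b_t$ on $x$ and $q_{t+1}$.
\end{itemize}
All other slots are vacant.\medskip

This is a version of the roommates example of \cite{GS}; compare the maximal domain proofs cited above and example (1.3) in \cite{H}.\medskip

\textbf{Lemma 2.} \emph{A ring has no weakly stable system.}\medskip

Proof. Let $S$ be weakly stable. We show that $b_t\in S$ if and only if $b_{t-1}\notin S$, which is impossible for odd $n$.

Let $b_t\in S$. Then $a_t\in S$; for an indirect link this follows from Lemma 1 applied to $v_t$. Now Lemma 1 applied to $w_t$ gives $b_{t-1}\notin S$.

Suppose that neither $b_{t-1}$ nor $b_t$ is signed. Offer $w_{t+1}$ the menu $S(w_{t+1})\cup D_{t+1}+q_{t+1}$; his choice contains $q_{t+1}$. If the link is indirect, offer $v_t$ the menu $E+x+y$; his choice contains $x$ and $y$. If $a_t\notin S$, offer $w_t$ the menu $D_t+p_t$; his choice contains $p_t$. Each menu contains the signed contracts of its agent, and each unsigned contract chosen by somebody is chosen by all its participants. By Lemma 1 these contracts form a block. No two members share a signed contract, so the block is coordinated. $\Box$

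\section{Markets built from two choice functions}

A ring uses private contracts. In a two-sided market these would need partners who sign a single contract unconditionally, and the given CFs may provide no such partners. Nevertheless the following holds.\medskip

\textbf{Proposition 1.} \emph{Suppose $f$ is not substitutable and $g$ is not complementary. Then there is a simple market, possibly with vacant slots, that has no weakly stable system, and in which every contract joins a firm with CF $f$ to a worker with CF $g$.}\medskip

We need two notions for the proof. An agent is a \emph{package} if his occupied slots form a minimal nonempty open set. On these slots his CF is packaged in the sense of \cite{D}: he takes all of them if he can, and otherwise nothing. In particular, a package that is a member of a block of an acceptable system has no signed contract.

A \emph{connector} is a connected arrangement of packages, some of whose slots, the \emph{ends}, are joined by contracts to outside agents. An acceptable system contains all the contracts of a connector, including those at the ends, or none of them. In the second case the packages accept all these contracts together. Thus a connector behaves like one contract among the outside agents.\medskip

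Proof of Proposition 1. Fix minimal nonempty open sets for $f$ and $g$, of sizes $k$ and $l$. They give firm packages of size $k$ and worker packages of size $l$. In each case below, a weakly stable system of the new market will induce an acceptable system of a ring. The coordinated block given by Lemma 2 will lift to the new market, which is a contradiction.\medskip

\emph{Case 1: $k=1$ or $l=1$.} On one side a single package is a connector with one end. On the other side we get such a connector by joining all but one of the slots of a package to packages of size one. Take a ring with three workers and three indirect links through firms. Replace every private contract by a connector with one end, lying on the side opposite to the owner of the contract. Blocks lift, and coordinated blocks stay coordinated, since the new members have no signed contracts.\medskip

In the remaining cases all firms will be packages. So every block will be coordinated, and weak stability will coincide with stability. We start from a \emph{triangle}, that is, a ring of three workers with direct links.\medskip

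\emph{Case 2: $k,l\ge2$ and $(k,l)\ne(2,2)$.} Join each of $l$ firm packages to each of $k$ worker packages. This graph has $(k-1)(l-1)\ge2$ edges outside a spanning tree. Delete two of them, and join each of the two released worker slots to a new firm package. We get a connector with $2+2(k-1)=2k$ ends, all belonging to firms.

Take $k$ copies of the triangle. Replace the $k$ copies of each link by one such connector, and the $k$ copies of each private contract by one firm package. An acceptable system induces the same acceptable system in all the triangles. A block of that system, carried out in all the copies at once, is a block of the new market.\medskip

\emph{Case 3: $k=l=2$.} A path firm--worker--firm of packages is a connector with two ends, which we call a \emph{wire}. It can join any two slots of workers while keeping the market simple. If both slots belong to one worker, we call it a \emph{loop}. The construction of Case 2 is not available, and we use parity instead.

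Let $Y$ be a minimal set of slots on whose subsets $g$ is not monotone, and put $M=g(Y)$. Monotonicity can fail only when the larger menu is $Y$. So some open subset of $Y$ is not contained in $M$. Let $B$ be a maximal such subset. Let $\mathcal T$ consist of $Y$ and its open subsets. Since $g$ is monotone on every proper subset of $Y$, the family $\mathcal T$ is closed under unions; it is a pre-topology in the terminology of \cite{D}. By consistency $g(M\cup B)=M$, so $M\cup B$ is not open. Therefore
$$
M\cup B=Y.
$$

\emph{Case 3a: some member of $\mathcal T$ has odd size.} We construct a worker $u$, with some loops and one more slot $e$, who has the following property:
\begin{quote}
if $S$ is stable and $e\notin S(u)$, then $u$ accepts $e$ together with some unsigned loops.
\end{quote}

If there is an open set $O$ of odd size, take $e\in O$, pair off the rest of $O$ by loops, and leave the other slots vacant. Then $u$ accepts $O\setminus S(u)$.

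Otherwise $|Y|$ is odd and $|B|$ is even. Take $e\in Y\setminus B$. Pair off $B$ by loops, and separately pair off $Y\setminus(B+e)$. Let $S$ be stable and $e\notin S(u)$. The set $S(u)\cup B$ belongs to $\mathcal T$ and misses $e$, so it is open. By maximality of $B$ we get $S(u)\subseteq B$. If $S(u)\ne B$, the loops on $B\setminus S(u)$ form a block. So $S(u)=B$. Since $Y\setminus B\subseteq M=g(Y)$, the worker accepts $Y\setminus B$, as required.

Now replace the links of the triangle by wires. Replace each private contract by a wire leading to the slot $e$ of a new copy of $u$. A stable system induces an acceptable system of the triangle, and the property of $u$ lets us lift any block of it.\medskip

\emph{Case 3b: all members of $\mathcal T$ have even size.} By inclusion--exclusion, the size of an intersection of members of $\mathcal T$ is an integer combination of sizes of unions. So it is even. Call two slots of $Y$ equivalent if they lie in the same members of $\mathcal T$. By inclusion--exclusion again, and because $Y\in\mathcal T$, every equivalence class has even size. Split the classes into pairs.

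Every open subset of $Y$ is a union of pairs. So $g$ induces a consistent CF $\bar g$ on the set of pairs. It is not complementary, because $g(B)=B\not\subseteq g(Y)$. Take a triangle for $\bar g$, and replace its agents by workers with CF $g$. Replace each link by two wires between the corresponding pairs, and each private contract by a loop on its pair. In an acceptable system each of the three workers holds a union of pairs. So it induces an acceptable system of the triangle, and any block of the latter lifts. $\Box$

\section{Filling the vacant slots}

We now introduce the general setting.\medskip

\textbf{Definition.} A \emph{scheme} consists of a set of \emph{roles}, a class $\mathcal D_\rho$ of CFs for each role $\rho$, and a set of \emph{forms}. A form is a nonempty finite tuple of roles, with repetitions allowed. We assume that every role occurs in a form, and that every $\mathcal D_\rho$ contains a CF that is not identically empty.

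A market \emph{follows} the scheme if every agent has a role $\rho$ and a CF from $\mathcal D_\rho$, and the roles of the participants of every contract, in some order, make a form.\medskip

Nothing prescribes which slot of an agent a contract occupies. This is the precise meaning of anonymity. Two-sided markets correspond to two roles and one form (firm, worker). The multilateral markets of \cite{RY}, without externalities, correspond to one role and forms of all lengths.

A role is called substitutable, complementary, constant or insatiable if all its CFs are so. Two roles, possibly equal, are \emph{adjacent} if they stand in two different positions of some form.

Leaving a slot vacant amounts to restricting a CF, and our classes need not be closed under restriction. So we have to fill vacant slots with contracts that are never signed. In this section all markets follow a fixed scheme.\medskip

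\textbf{The grid.} Take a form $(\rho_1,\dots,\rho_r)$, simple markets $G_1,\dots,G_r$, and in each $G_j$ a nonempty set $P_j$ of vacant slots of agents with role $\rho_j$. For each line parallel to the $j$th axis in the box $P_1\times\dots\times P_r$, take a copy of $G_j$. For each point $(p_1,\dots,p_r)$ of the box, add one contract. For every $j$, it occupies the slot $p_j$ in the copy of $G_j$ attached to the $j$th line through the point. Two lines have at most one common point, so the resulting market is simple.

To use a \emph{filler} in position $j$ means to take for $G_j$ a single agent, and for $P_j$ all his slots. Fillers leave no vacant slots.\medskip

An \emph{extension} of a market is obtained by adding agents and contracts. A slot is \emph{dead} if no weakly stable system of any extension contains a contract occupying it. A dead slot stays dead in every extension. A role $\rho$ \emph{refuses} if there is a simple market in which all vacant slots are dead and some agent of role $\rho$ has a vacant slot.\medskip

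\textbf{Lemma 3.} \emph{Let $\sigma$ be adjacent to a role that refuses. Let $G$ be a simple market, and $P$ a set of vacant slots of agents with role $\sigma$. Then a disjoint union of one or more copies of $G$ has a simple extension in which the copies of the slots in $P$ are dead, and the vacant slots are exactly the copies of the other vacant slots of $G$.}\medskip

Proof. We may assume $P\neq\emptyset$. Let the market $H$ show that the adjacent role $\rho$ refuses. If $H$ has vacant slots of another role, occupy all of them by a grid with fillers in the remaining positions. The vacant slots that are left are copies of old ones, so they are dead. Repeating this, we may assume that all vacant slots of $H$ have role $\rho$.

Take a form in which $\rho$ and $\sigma$ stand in different positions. Build the grid from $H$ with all its vacant slots, from $G$ with $P$, and from fillers. Every new contract occupies a dead slot in a copy of $H$, so it is never signed. $\Box$\medskip

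\textbf{Lemma 4.} \emph{A role $\sigma$ refuses in each of the following cases:}

1) \emph{$\sigma$ is not insatiable;}

2) \emph{$\sigma$ is not constant and is adjacent to a role that refuses.}\medskip

Proof. Choose $f\in\mathcal D_\sigma$, on a set $X$, and $Y\subseteq X$ with $f(Y)\ne Y$. In the first case take $Y=X$.

If $f(Y)=\emptyset$, let $G$ be a single agent with CF $f$, regarded as standing in the first position. Otherwise take a form containing $\sigma$, say in the first position. For every other position $j$ choose a CF $h_j$ of that role, on a set $X_j$, with $h_j(X_j)\ne\emptyset$. Let $G$ be the grid of single agents with these CFs, where $P_1=f(Y)$ and $P_j=h_j(X_j)$.

Put $Y_i=Y$ for the agents $i$ in the first position. For the other agents let $Y_i$ be the set of all their slots. Thus the occupied slots of each agent $i$ are exactly $f_i(Y_i)$. In the second case, apply Lemma 3 to the slots $X\setminus Y$ of the agents in the first position.

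Let $S$ be weakly stable in an extension of the resulting market, and let $T$ be the set of contracts of one copy of $G$. For each agent $i$ of this copy we have $S(i)\subseteq Y_i$, and hence
$$
f_i(S(i)\cup T(i))=T(i).
$$
If $T\setminus S$ were nonempty, it would be a coordinated block. So $T\subseteq S$, and $S(i)=f_i(S(i))=T(i)$. Therefore all vacant slots are dead. Among them are the copies of $Y\setminus f(Y)$, which have role $\sigma$. $\Box$

\section{The classification}

Consider the graph of adjacency, with loops, on the roles that are not constant. We call its connected components \emph{sectors}.\medskip

\textbf{Theorem 1.} \emph{For a scheme of consistent CFs on finite sets, the following assertions are equivalent:}

1) \emph{every full market following the scheme has a stable system;}

2) \emph{every full simple market following the scheme has a weakly stable system;}

3) \emph{every sector $K$ satisfies at least one of the following conditions:}
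\begin{itemize}
\item[a)] \emph{all roles in $K$ are substitutable, and the graph $K$ is bipartite;}
\item[b)] \emph{all roles in $K$ are complementary;}
\item[c)] \emph{$K$ is a single role, not adjacent to itself;}
\item[d)] \emph{all roles in $K$, and all roles adjacent to them, are insatiable.}
\end{itemize}
\emph{The equivalence remains true if both the word ``full'' and condition} d) \emph{are deleted.}\medskip

Proof. Clearly 1) implies 2).

Assume 3), and take a market. If a participant with a constant role rejects a contract, that contract lies in no acceptable system and in no block. Delete all such contracts. After that the agents with constant roles impose no conditions, and we erase them. Sign the contracts that have no participants left. The rest of the market splits into independent parts, one for each sector. In cases a), b), c), d) the part is a market from Example 1, 2, 3, 4 respectively. (In case d) none of its contracts was deleted, so it is still full.) Combining stable systems of the parts gives 1).\medskip

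Now let a sector $K$ satisfy none of a), b), c). Since c) fails, every role in $K$ is adjacent to a role in $K$. Let $K^+$ be the set of all roles adjacent to roles in $K$; it contains $K$. We first build a simple market $G$, with roles in $K^+$, that follows the scheme and has no weakly stable system.

Suppose $K$ contains adjacent roles $\rho$ and $\sigma$ such that $\rho$ is not substitutable and $\sigma$ is not complementary. Up to order, there is a form $(\rho,\sigma,\rho_3,\dots,\rho_r)$. Proposition 1 gives a market whose contracts have the first two participants. We add the others one position at a time. Let the role $\rho_j$ have a package of size $m$. Take $m$ copies of the current market, and for every contract let one new package participate in its $m$ copies. The market stays simple. An acceptable system is the same in all the copies, and a coordinated block can be carried out in all of them at once. So there is still no weakly stable system. After the last position we obtain $G$.

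Suppose there is no such pair of roles. If a role in $K$ is not substitutable, its neighbours in $K$ are complementary. They are not constant, so they are not substitutable either. By connectedness all roles in $K$ would then be complementary, which we have excluded. So all roles in $K$ are substitutable, and none is complementary. Since a) fails, $K$ has a closed walk of odd length $n\ge3$ (a loop is traversed three times). Build a ring with direct links along this walk. Every role in $K^+$ is substitutable, and so has a package of size one. Complete each contract of the ring to a form by adding such packages. By Lemma 2 this gives $G$.

This proves the version with vacant slots. Suppose finally that d) fails too, so that some role in $K^+$ is not insatiable. By Lemma 4 this role refuses, hence some role in $K$ refuses, and hence all roles in $K$ refuse. So Lemma 3 applies to every role in $K^+$. Use it to fill the vacant slots of $G$, one role at a time. We obtain a full simple market containing a copy of $G$ whose formerly vacant slots are all dead. A weakly stable system of this market would restrict to a weakly stable system of $G$. Thus 2) fails. $\Box$\medskip

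\textbf{Corollary 1.} \emph{Let $\mathcal F$ and $\mathcal W$ be nonempty classes of consistent CFs on finite sets. Every full two-sided market with firms from $\mathcal F$ and workers from $\mathcal W$ has a stable system if and only if both classes are substitutable, or both are complementary, or both are insatiable, or one of them is constant.}\medskip

\textbf{Corollary 2.} \emph{Let $\mathcal D$ be a nonempty class of consistent CFs on finite sets, and let $r\ge2$. Every full market with agents from $\mathcal D$ and $r$-party contracts has a stable system if and only if $\mathcal D$ is complementary or insatiable.}\medskip

These are the schemes with the single form (firm, worker) and $(\rho,\dots,\rho)$ respectively. A class consisting of identically empty CFs is not allowed in a scheme, but it is constant and makes the empty system stable, so the corollaries cover it too.\medskip

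\textbf{Remark 1.} Corollary 2 is a converse to the theorem of Rostek and Yoder. If vacant slots are allowed, the complementary class contains every anonymous class that guarantees stability in all networks.\medskip

\textbf{Remark 2.} The classes may consist of one function. If $f$ is neither substitutable, nor complementary, nor insatiable, then there is a full simple two-sided market without a stable system in which every agent has the CF $f$. This applies, for instance, to the submodular CF in Example 5 of \cite{D}.\medskip

\textbf{Remark 3.} It matters that sets of contracts may block. If only single contracts may block, other domains appear; see \cite{GJ}.

\section{Complexity of the existence problem}

Fix a finite list $\mathcal L$ of CFs. The problem Stab($\mathcal L$) asks whether a given market with CFs from $\mathcal L$ has a stable system. Here vacant slots, and contracts with any number of participants, are allowed. Hardness is known for particular classes, such as flow networks \cite{FJST}. We determine the complexity for every list.

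For $f\in\mathcal L$, on a set $X$, and for an open set $S$, put
$$
R_{f,S}=\{Z\subseteq X\setminus S:\ Z\subseteq f(S\cup Z)\}.
$$
We view this family as a Boolean relation; it contains the zero tuple. Let $\Gamma$ be the set of all these relations. The four \emph{Schaefer operations} are $x\wedge y$, $x\vee y$, the majority of $x,y,z$, and $x+y+z \bmod 2$.\medskip

\textbf{Theorem 2.} \emph{Let $\mathcal L$ be a finite list of consistent CFs on finite sets, not all complementary. If some Schaefer operation preserves every relation in $\Gamma$, then} Stab($\mathcal L$) \emph{is NP-complete. Otherwise it is $\Sigma_2^p$-complete.}\medskip

We use two standard facts. If a Schaefer operation preserves $\Gamma$, then systems of constraints from $\Gamma$, with constants, can be solved in polynomial time \cite{Sch}. Otherwise, by Post's classification \cite{Post}, only the projections and the constant $0$ preserve $\Gamma$ and the unary relation $\{0\}$. By Geiger's theorem \cite{Gei}, every Boolean relation containing the zero tuple is then \emph{definable}: it is a projection of the solution set of a system of constraints from $\Gamma$, applied to variables and the constant $0$. The related problem of finding a nonzero solution was classified in \cite{CH}.\medskip

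Proof. The blocks of an acceptable system are the nonzero solutions of a system of constraints from $\Gamma$, with $0$ in the vacant slots. So the problem is in $\Sigma_2^p$. In the first case it is in NP, since we can search for a block by setting each variable to $1$ in turn.\medskip

\emph{NP-hardness.} Fix $g\in\mathcal L$ with a displacement $(D,p,q)$. To make a contract $u$ \emph{displace} a contract $v$, we add an agent with CF $g$ who has $u$ on $q$, $v$ on $p$, and private contracts on $D$. By Lemma 1, in a stable system he holds his choice from $D$ and the signed contracts among $u,v$. This is possible exactly when $u$ and $v$ are not both signed.

In such a position he accepts no nonempty set consisting only of his private contracts. If $u$ is signed, he accepts nothing new. If $u$ is unsigned, he accepts any one unsigned contract among $u,v$, together with suitable private contracts. So in a stable system, a contract that occupies only slots $p,q$ of such agents obeys the rule
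$$
\textrm{it is signed if and only if no signed contract displaces it.}\eqno(*)
$$
Conversely, in a market with only such agents, any solution of $(*)$ gives a stable system. Taking the vertices of a loopless digraph as contracts and its arcs as displacements, we obtain the kernel problem. It is NP-complete \cite[problem GT57]{GaJ}.\medskip

\emph{$\Sigma_2^p$-hardness.} Suppose no Schaefer operation preserves $\Gamma$. It is $\Sigma_2^p$-complete to decide whether $\exists u\,\forall y\,\neg\varphi(u,y)$, where $\varphi$ is a 3-CNF \cite{St}. We first encode $\varphi$ by constraints.

The relation $z+\bar z=t$, with addition in the integers, is definable without auxiliary variables. Indeed, take any definition, and fix solutions extending $(t,z,\bar z)=(1,1,0)$ and $(1,0,1)$. Replace each auxiliary variable by that one of $0,t,z,\bar z$ which has the same values in these two solutions. The new system implies the relation, and all three tuples of the relation satisfy it.

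Take one variable $t$. For each variable $s$ of $\varphi$, introduce $s,\bar s$ with $s+\bar s=t$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, add a fixed definition of the relation $t\to(\ell_1\vee\ell_2\vee\ell_3)$. For each auxiliary variable $z$ in these definitions, add a new variable $\bar z$ with $z+\bar z=t$. Every nonzero solution has $t=1$, and the nonzero solutions project exactly onto the assignments satisfying $\varphi$.

We must also avoid repeated variables within a constraint. Some $f\in\mathcal L$ is not substitutable, since otherwise all relations in $\Gamma$ would be closed under subsets, and so under $\wedge$. Take a support $(E,x,x')$ of $f$, and put $S=f(E+x)$. Then $R_{f,S}$ contains the set $f(E+x+x')\setminus S$, which contains $x$, but it does not contain $\{x\}$. Restrict this relation to a minimal member containing $x$, of size $m\ge2$. It allows the all-zero and the all-one tuples, and $x=1$ forces the latter. Now replace each variable by as many copies as the largest arity in $\Gamma$, and impose this relation on all ordered $m$-tuples of distinct copies. The copies are forced to be equal, and we can use distinct copies within each constraint.

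We can now describe the market. Each variable is a contract. A constraint $R_{f,S}$ is an agent with CF $f$, who has private contracts on $S$, the variables on their slots, and the other slots vacant. For each $u_i$, add contracts $d_i,\bar d_i$ that displace each other, and that displace a copy of $u_i$ and a copy of $\bar u_i$ respectively. Finally, add contracts $h,c_1,c_2,c_3$. Every variable displaces $h$, the contract $h$ displaces $c_1$, and $c_j$ displaces $c_{j+1}$ cyclically.

By $(*)$ a stable system contains $h$, since otherwise the cycle $c_1,c_2,c_3$ has no solution. So it contains no variable. It contains $c_2$, but not $c_1,c_3$, and exactly one contract of each pair $d_i,\bar d_i$. The private contracts are then determined by Lemma 1. Thus there is one acceptable candidate for each assignment $u$, namely the one in which the false literals $u_i,\bar u_i$ are displaced.

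A block of this candidate contains no contract displaced by a signed one, and does not consist of private contracts alone. So its variables form a nonzero solution that agrees with $u$. Conversely, each such solution, with suitable private contracts, is a block. Hence the candidate is stable exactly when $\forall y\,\neg\varphi(u,y)$. $\Box$\medskip

\textbf{Example 5.} Let $f$ come from the ranking $\{c,a\}\succ\{c,b\}\succ\emptyset$: the agent needs $c$ and exactly one of $a,b$. Then $R_{f,\emptyset}=\{000,110,101\}$, and no Schaefer operation preserves this relation. So this one CF on three slots already gives a $\Sigma_2^p$-complete problem.

\section{Infinite sets of slots}

Much of \cite{D} is written for arbitrary sets $X$, and Examples 1--4 remain valid for infinite markets. The classification does not: there, complementary firms can coexist with substitutable workers although neither side is constant.

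Let each firm have infinitely many slots, one of which, $x$, is \emph{special}. Put $f(A)=A$ for infinite $A$, and $f(A)=A\setminus\{x\}$ for finite $A$. This CF is complementary and not substitutable. Let each worker have two slots, ranked $q\succ p$, and choose the best available one. This pair of CFs falls under none of the cases of Corollary 1.\medskip

\textbf{Proposition 2.} \emph{Every full two-sided market of such firms and workers, with infinitely many agents allowed, has a stable system.}\medskip

Proof. Call a firm \emph{rich} if infinitely many of its contracts occupy slots $q$. Call a firm $u$ a \emph{child} of a firm $v$ if some worker has $q$ joined to the special slot of $u$, and $p$ joined to a non-special slot of $v$. We look for a set $O$ of firms such that
$$
v\in O\iff v\textrm{ is rich or has infinitely many children outside }O.
$$
Given $O$, forbid the special contracts of the firms outside $O$, and let each worker sign his best remaining contract, if he has one. A firm gets infinitely many contracts exactly when it belongs to $O$, so the system is acceptable. Workers would block only with forbidden contracts, and the firms reject these. So the system is stable.

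To find $O$, let $O_0,O_1$ be the least pair of sets closed under two rules. A firm belongs to $O_1$ if it is rich or has infinitely many children in $O_0$. It belongs to $O_0$ if it is not rich and all but finitely many of its children are in $O_1$. By transfinite induction these sets are disjoint. Each remaining firm is not rich, has finitely many children in $O_0$, and has infinitely many children among the remaining firms.

A firm has at most one parent, so each component of the parent graph has at most one cycle. Hence the firms can be coloured in two colours so that each has at most one child of its own colour. Take for $O$ the set $O_1$ together with the remaining firms of the first colour. $\Box$

\begin{thebibliography}{99}

\bibitem{BH} Bando K. and Hirai T. Stability and venture structures in multilateral matching. \emph{J. Economic Theory} 196 (2021).

\bibitem{CH} Creignou N. and H\'ebrard J.-J. On generating all solutions of generalized satisfiability problems. \emph{RAIRO Theor. Inform. Appl.} 31 (1997).

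\bibitem{D} Danilov V.I. Complementary choice functions. arXiv:2209.06514.

\bibitem{Fl} Fleiner T. A fixed-point approach to stable matchings and some applications. \emph{Math. Oper. Res.} 28 (2003).

\bibitem{FJST} Fleiner T., Jank\'o Z., Schlotter I. and Teytelboym A. Complexity of stability in trading networks. arXiv:1805.08758.

\bibitem{GS} Gale D. and Shapley L.S. College admissions and the stability of marriage. \emph{Amer. Math. Monthly} 69 (1962).

\bibitem{GaJ} Garey M.R. and Johnson D.S. \emph{Computers and Intractability.} Freeman, 1979.

\bibitem{Gei} Geiger D. Closed systems of functions and predicates. \emph{Pacific J. Math.} 27 (1968).

\bibitem{GJ} Gui\~naz\'u N., Juarez N., Manasero P., Neme P. and Oviedo J. Pseudo-substitutability: a maximal domain for pairwise stability in matching markets with contracts. arXiv:2604.18299.

\bibitem{HKoj} Hatfield J.W. and Kojima F. Matching with contracts: comment. \emph{Amer. Econ. Review} 98 (2008).

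\bibitem{HK12} Hatfield J.W. and Kominers S.D. Matching in networks with bilateral contracts. \emph{Amer. Econ. J.: Microeconomics} 4 (2012).

\bibitem{HK17} Hatfield J.W. and Kominers S.D. Contract design and stability in many-to-many matching. \emph{Games Econ. Behav.} 101 (2017).

\bibitem{H} Huang C. Two-sided matching with firms' complementary preferences. arXiv:2205.05599.

\bibitem{KW} Klaus B. and Walzl M. Stable many-to-many matchings with contracts. \emph{J. Math. Economics} 45 (2009).

\bibitem{O} Ostrovsky M. Stability in supply chain networks. \emph{Amer. Econ. Review} 98 (2008).

\bibitem{Post} Post E.L. \emph{The Two-Valued Iterative Systems of Mathematical Logic.} Princeton Univ. Press, 1941.

\bibitem{RY} Rostek M. and Yoder N. Matching with complementary contracts. \emph{Econometrica} 88 (2020).

\bibitem{Roth} Roth A.E. Stability and polarization of interests in job matching. \emph{Econometrica} 52 (1984).

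\bibitem{Sch} Schaefer T.J. The complexity of satisfiability problems. \emph{Proc. 10th ACM STOC} (1978).

\bibitem{St} Stockmeyer L.J. The polynomial-time hierarchy. \emph{Theor. Comput. Sci.} 3 (1976).

\end{thebibliography}

\end{document}
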